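# $k$-TETS, TREE LENGTH, AND THE VERIFICATION OF MODELS OF SEQUENCE MUTATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Allman and Rhodes showed that marginal arrays on $k$ taxa cannot confirm exactly that a distribution of site patterns comes from a model, and raised the question of how far such arrays can ensure model fit. We answer it in total variation, with bounds independent of the number of taxa. Any probability distribution with the same $k$-taxon marginals ($k\ge2$) as a stochastic general Markov model on a tree of length $L$ lies within $(CL/k)^{\lfloor k/2\rfloor}$ of it. For quartets the bound is $18L^2$. Conversely, on every long tree on which all types of substitution have comparable probabilities, the two distributions can be almost disjoint if $k$ is below a constant multiple of $L$. When sites evolve at a random rate $R$ of mean 1, the role of $k$ passes to the Carleman sum $\Lambda_k=\sum_{j\le k}(\mathbb ER^j)^{-1/(2j)}$. The distance is $O(L/\Lambda_k)$ for $L\geq 1$. For regular rate densities, no absorbing base, and trees of sufficiently small diameter, it can be near 1 once $L/\Lambda_k$ is large. In the worst case over trees, the number of taxa that must be compared at once thus has order $L$ for a constant rate and order $L^2$ for gamma rates, and has no bound in terms of $L$ for log-normal rates.

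## 1. INTRODUCTION

The joint distribution of the bases at a site in aligned sequences from $n$ taxa is an array whose size is exponential in $n$. In practice one therefore often examines a few taxa at a time. A *$k$-tet method* uses only the marginal arrays on sets of $k$ taxa. If a model of sequence mutation reproduces all of these arrays, how well must it fit the whole distribution?

Allman and Rhodes [AR04] raised this question and gave two partial answers. If every quartet fits the general Markov model, with mild conditions on the parameters, then one tree and one set of parameters fit all the quartets. However, the arrays sharing the $k$-tet marginals of a given array form an affine space of dimension asymptotic to $\kappa^n$, where $\kappa$ is the number of bases. When the given array is positive, requiring non-negative entries does not lower this dimension. Measured by dimension, then, $k$-tets check almost nothing.

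We measure the same set by its size. For a distribution $E$, let $\Delta_k(E)$ be the greatest total variation distance from $E$ to a distribution with the same $k$-tet marginals. This is the largest misfit that every $k$-tet method must miss. The competing distribution is arbitrary, and need not come from a tree.

It turns out that $\Delta_k$ is controlled by the *length* $L$ of the tree, roughly the expected number of substitutions per site, however many taxa there are. Theorem 3 shows that for any distribution $E$ and any tree,
$$\Delta_{2m}(E)\le 261^m\,E\!\left[\tbinom{\ell}{m}\right],$$
where the right side involves only the distribution of the parsimony score $\ell$ of a site. For the general Markov model this gives $\Delta_{2m}\le(261L)^m/m!$. For fixed $\kappa$ and $L\le m$, only the constant can be improved, even with $2m+1$ taxa (Proposition 7). For quartets we obtain $\Delta_4\le18L^2$, whereas $\Delta_3$ can have order $L$. Combined with the theorem of Allman and Rhodes, these bounds show that local fit on a short tree forces approximate global fit (Corollary 6).

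There is a converse on every tree. If all types of substitution have comparable probabilities and $k$ is less than a small multiple of $L$, then $\Delta_k$ is exponentially close to 1 (Theorem 8). So the number of taxa needed has the order of the tree length.

Allman and Rhodes singled out rate variation across sites as the main feature missing from their model, and it changes the answer. Suppose each site has a random rate $R$ of mean 1. Theorems 9 and 12 show that, for a class of rate densities including the usual ones, $k$-tets verify the model on all trees of a large length $L$ when
$$\Lambda_k=\sum_{j=1}^k(\mathbb ER^j)^{-1/(2j)}$$
is large compared with $L$, and fail on some of them when it is small compared with $L$. This is the partial sum of the series in Carleman's condition for the Stieltjes moment problem. For gamma rates [Yan93] one needs $k$ of order $L^2$. For log-normal rates no $k$ depending only on $L$ will do.

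Earlier work in phylogenetics addresses different questions. Identifiability theorems such as [Cha96, RS12] compare two distributions that both come from a model. The semialgebraic description in [ART14] characterizes the nonsingular general Markov model, but uses conditions on the full $n$-dimensional array. Kahle [Kah10] showed that $k$-tet marginals determine any distribution supported on fewer than $2^k$ patterns, whereas the patterns with a single substitution already grow in number with $n$.

Several of our tools come from the study of $k$-wise independence. These are truncated inclusion–exclusion [LN90], linear codes [ABI86], duality and the moment problem [BGP12, KM13], Fourier smoothing [KNW10], and amplifying polynomials [DGJ+10]. Carleman-type conditions are also known to make a point process determined by *all* its correlation functions; see [IK18]. What is needed here is a statement of finite order that controls all events at once, uniformly in $n$, for dependent variables. We know of no earlier result of this kind for models on trees, or of the matching lower bounds.

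As in [AR04], we study what exact marginal arrays imply, and leave sampling error aside. We have not optimized constants. The lower bounds of Theorem 12 hold for all trees of sufficiently small diameter, and we do not quantify how small.

## 2. NOTATION AND TERMINOLOGY

A *tree* $T$ has $n\ge3$ leaves, labeled by the taxa, and internal vertices of valence 3. Any vertex may serve as the root. The bases are $[\kappa]=\{1,\dots,\kappa\}$, with $\kappa\ge2$. A *pattern* is an element $x\in[\kappa]^n$. Its *parsimony score* $\ell(x)$ on $T$ is the least number of edges with unequal ends in an extension of $x$ to all vertices.

A *stochastic array* is a probability distribution on patterns. For any real array $X$ we put $X[f]=\sum_xX(x)f(x)$ and $X(A)=X[\mathbf 1_A]$. The marginal array on a set $K$ of taxa is $X_K$. For stochastic arrays,
$$\|X-E\|=\max_A\,(X(A)-E(A))=\tfrac12\max_{|f|\le1}(X-E)[f].$$

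**Definition.** Write $X\equiv_kE$ if $X_K=E_K$ whenever $|K|\le k$. For stochastic $E$ and $k\ge1$, let
$$\Delta_k(E)=\max\{\|X-E\| : X\text{ stochastic},\ X\equiv_kE\}.$$

A function on patterns has *degree at most $k$* if it is a sum of functions each depending on at most $k$ taxa. The degree of a product is at most the sum of the degrees. We have $X\equiv_kE$ exactly when $X[p]=E[p]$ for all $p$ of degree at most $k$. Linear programming duality gives, for any set $A$ of patterns,
$$\max\{X(A):X\text{ stochastic},\ X\equiv_kE\}=\min\{E[p]:p\ge\mathbf 1_A,\ \deg p\le k\}.\tag{1}$$

Parameters for the *general Markov model* consist of a root distribution $\mathbf p$ and a Markov matrix $M_e$ for each edge, directed away from the root. All parameters in this paper are stochastic. They may be singular unless we say otherwise.

**Definition.** Parameters have *length $L$* if we can write
$$M_e=(1-u_e)I+u_eP_e,\qquad 0\le u_e\le1,\qquad\sum_eu_e=L,\tag{2}$$
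with each $P_e$ a Markov matrix. They are *$\beta$-positive of length $L$* if this can be done with all entries of every $P_e$ at least $\beta/\kappa$.

The least possible $u_e$ in (2) is $\max_i(1-M_e(i,i))$, the largest probability of a substitution on $e$. We interpret (2) by declaring each edge *active*, independently, with probability $u_e$. An active edge applies $P_e$, and an inactive edge copies the base.

For example, let $M_e=\exp(t_eQ)$, where the rate matrix $Q$ has positive off-diagonal entries. Choose $\lambda$ so that $P=I+Q/\lambda$ is positive. Then (2) holds with $u_e=1-\exp(-\lambda t_e)$ and $P_e$ an average of positive powers of $P$. These parameters are $\beta$-positive with $\beta=\kappa\min P(i,j)$. If the $t_e$ are bounded, $L$ is comparable to $\sum t_e$.

We use $\mathbb P$ and $\mathbb E$ for probability and expectation in random constructions. We also write $\mathbb N=\{0,1,\dots\}$ and $\operatorname{sinc}z=(\sin z)/z$.

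## 3. CHANGES AROUND A TREE

Substitutions are hidden, so we need a substitute for them that can be seen a few taxa at a time. We use a circular ordering of the taxa, a standard device for which see [SS04].

Draw $T$ in the plane and number the taxa $1,\dots,n$ in cyclic order, with indices taken modulo $n$. *Gap* $g$ lies between taxa $g$ and $g+1$, and its *path* is the path in $T$ from $g$ to $g+1$. Each edge of $T$ lies on the paths of exactly two gaps, which traverse it in opposite directions. Joining these two gaps, for each edge of $T$, gives a simple outerplanar graph $G$ on the gaps. In particular, any $d$ gaps span at most $2d$ edges of $G$. A *cell* of a graph is a single vertex or a pair of adjacent vertices.

**Definition.** Gap $g$ is an *ascent* of $x$ if $x_g<x_{g+1}$, and a *descent* if $x_g>x_{g+1}$. In either case it is a *change*. Let $S(x)$ be the set of changes and $D(x)=|S(x)|$. Let $H(x)$ be the graph on $S(x)$ formed by the edges of $G$ that join an ascent to a descent. Let $\alpha(x)$ be the largest size of an independent set in $H(x)$.

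Note that $D$ has degree at most 2.

**Lemma 1.** *The set $S(x)$ is a union of $\alpha(x)$ cells of $G$, and $D(x)\le2\alpha(x)\le2\ell(x)$.*

*Proof.* The graph $H(x)$ is bipartite. By König's theorem, a maximum matching and its unmatched vertices partition $S(x)$ into $\alpha(x)$ cells. This gives the first two claims.

An independent set meets each cell of $H(x)$ at most once. It therefore remains to cover $S(x)$ by at most $\ell(x)$ cells of $H(x)$. Take a most parsimonious extension of $x$, and regard its $\ell(x)$ edges with unequal ends as the edges of a spanning subgraph of $G$. Let $C$ be a component of this subgraph, with $j$ edges.

Write each $x_{g+1}-x_g$ as the sum of the increments along the path of $g$. When we sum over $g\in C$, the nonzero increments cancel in pairs. Hence $\sum_{g\in C}(x_{g+1}-x_g)=0$.

If $C$ contains at most $j$ changes, cover them singly. Otherwise $C$ has $j+1$ vertices, all of them changes. The vanishing sum shows that both ascents and descents occur. Since $C$ is connected, one of its edges joins an ascent to a descent, so $j$ cells again suffice. Summing over components completes the proof. □

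Next we expand an arbitrary function according to sets of changes. A change involves two taxa, but it can be detected by a signed function of degree one.

**Lemma 2.** *Every function $f$ with $|f|\le1$ is a sum $\sum_Sf_S$ over sets of gaps, where*
$$\deg f_S\le|S|+1,\qquad|f_S(x)|\le2^{|S|}\,\mathbf 1[S\subseteq S(x)].$$

*Proof.* Let $d_{g,t}(x)=\mathbf 1[x_{g+1}=t]-\mathbf 1[x_g=t]$. Any function $h$ of the first $g+1$ taxa satisfies
$$h(x_1,\dots,x_g,x_{g+1})=h(x_1,\dots,x_g,x_g)+\sum_th(x_1,\dots,x_g,t)\,d_{g,t}(x).$$
Apply this to $f$ with $g=n-1$, then to the resulting coefficients with $g=n-2$, and so on. We obtain $f=\sum_Sf_S$, summed over $S\subseteq\{1,\dots,n-1\}$, with
$$f_S(x)=\sum_{t\in[\kappa]^S}f(y)\prod_{g\in S}d_{g,t_g}(x).$$
Here $y_1=x_1$, while $y_{g+1}=t_g$ for $g\in S$ and $y_{g+1}=y_g$ otherwise. Put $f_S=0$ if $n\in S$.

The pattern $y$ depends on $x$ only through $x_1$, which gives the degree bound. Also $d_{g,t}(x)=0$ unless $g\in S(x)$ and $t\in\{x_g,x_{g+1}\}$, which gives the other bound. □

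## 4. QUARTETS, $k$-TETS, AND MODEL FIT

Our first theorem makes no assumption about how $E$ arises, and its constant is independent of both $n$ and $\kappa$.

**Theorem 3.** *For every stochastic array $E$, every tree $T$ on its taxa, and every $m\ge1$,*
$$\Delta_{2m}(E)\le261^m\,E\!\left[\tbinom{\ell}{m}\right].$$

*Proof.* Let $W(x)$ be the number of independent sets of size $m$ in $H(x)$. Whether $m$ given gaps form such a set depends on at most $2m$ taxa, so $\deg W\le2m$. Writing $\alpha=\alpha(x)$, we have
$$\tbinom{\alpha}{m}\le W\le4^m\tbinom{\ell}{m}.\tag{3}$$
The first inequality is clear, and $W=0$ if $\alpha<m$. If $\alpha\ge m$, Lemma 1 gives $W\le\binom{2\alpha}{m}$. The ratio $\binom{2\alpha}{m}/\binom{\alpha}{m}$ is greatest at $\alpha=m$, where it is at most $4^m$. Since $\alpha\le\ell$, this proves (3).

Let $\mathcal S$ be the family of unions of fewer than $m$ cells of $G$. It is closed under taking subsets. Given $|f|\le1$, put $p=\sum_{S\in\mathcal S}f_S$, so that $\deg p\le2m-1$.

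If $\alpha<m$, then $S(x)\in\mathcal S$ and so $p(x)=f(x)$. If $\alpha\ge m$, then $S(x)$ contains at most $3D(x)\le6\alpha$ cells of $G$. The number of its subsets lying in $\mathcal S$ is therefore at most
$$\sum_{j<m}\binom{6\alpha}{j}\le\Big(\frac{6e\alpha}{m}\Big)^m\le(6e)^m\binom{\alpha}{m}.$$
Each contributes at most $4^{m-1}$ to $|p(x)|$. In both cases $|f-p|\le(24e)^mW$.

Now let $X\equiv_{2m}E$ be stochastic. Since $X$ and $E$ are non-negative,
$$(X-E)[f]=(X-E)[f-p]\le(24e)^m\big(X[W]+E[W]\big)=2(24e)^mE[W].$$
The theorem follows from (3) and $96e<261$. □

For quartets a direct argument gives a much smaller constant.

**Proposition 4.** *For every stochastic $E$ and every tree, $\Delta_4(E)\le36\,E\big[\binom{\ell}{2}\big]$.*

*Proof.* Call two changes $g,h$ *inverse* if $(x_g,x_{g+1})=(x_{h+1},x_h)$. Let $I(x)$ count the inverse pairs of changes, and let $W(x)$ count the other pairs. Then $\deg W\le4$.

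The value $D=1$ is impossible, and $W=0$ when $D\le2$. Hence $W\le\binom{2\ell}{2}\mathbf 1[\ell\ge2]\le6\binom{\ell}{2}$. An inverse pair consists of an ascent and a descent, so $I\le\lfloor D^2/4\rfloor$. This gives $1+I\le3W$ when $D\ge3$.

Let $Z=X-E$, where $X\equiv_4E$ is stochastic. For a pattern $y$ with $D(y)=2$, let $\psi_y$ indicate agreement with $y$ on the taxa adjacent to its changes. Then $Z[\psi_y]=0$ and $\sum_y\psi_y=I$. Among patterns with $D\le2$, only $y$ has $\psi_y=1$. Therefore
$$\sum_{D(y)=2}|Z(y)|\le\sum_{D(x)\ge3}I(x)|Z(x)|.$$
The marginal of $Z$ on taxon 1 vanishes, so $\sum_{D=0}|Z|\le\sum_{D\ge2}|Z|$. Thus
$$\|X-E\|\le\sum_{D\ge2}|Z|\le\sum_{D\ge3}(1+I)|Z|\le3(X[W]+E[W])=6E[W].\qquad\square$$

**Corollary 5.** *If $E$ arises from general Markov parameters of length $L$, then*
$$\Delta_4(E)\le18L^2,\qquad\Delta_{2m}(E)\le\frac{(261L)^m}{m!}\le\Big(\frac{710L}{m}\Big)^m.$$

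*Proof.* If $N$ is the number of active edges, then $\ell\le N$ and $\mathbb E\binom Nm\le L^m/m!$. □

We can now pass from local fit to global fit without knowing the model in advance. Stochastic parameters are *c.i.d.* in the sense of [AR04] when $\mathbf p$ is positive, every $M_e$ is nonsingular, and no path between distinct internal vertices carries a permutation matrix. This property passes to induced subtrees.

We use Theorem 5 and Corollary 6 of [AR04]. They state that if each quartet marginal of $X$ arises from stochastic c.i.d. parameters, then exactly one array arising from c.i.d. parameters on an $n$-taxon tree has the same quartet marginals as $X$, and its parameters are stochastic.

**Corollary 6.** *Let $4\le k\le n$ and $m=\lfloor k/2\rfloor$. Let $X$ be a stochastic array, each of whose $k$-tet marginals arises from stochastic c.i.d. parameters on some tree. Let $E$ be the general Markov array recovered from the quartets of $X$, and suppose its parameters have length $L$. Then*
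$$\|X-E\|\le\min\{18L^2,\ (261L)^m/m!\}.$$

*Proof.* For each $k$-tet $K$, the arrays $X_K$ and $E_K$ arise from c.i.d. parameters and have the same quartet marginals. By the uniqueness just quoted they are equal. So $X\equiv_kE$, and Corollary 5 applies. □

The checkerboard array of [AR04] shows that the dependence on $L$ and $m$ is correct.

**Proposition 7.** *Let $0<L\le m$. On any tree with $2m+2$ taxa there are Jukes–Cantor parameters of length $L$ for which*
$$\Delta_{2m+1}(E)\ge\frac1\kappa\Big(\frac{L}{10\kappa m}\Big)^m.$$

*Proof.* Take an internal root with uniform distribution. On each of the $4m+1$ edges take $u_e=u=L/(4m+1)$, and let all entries of $P_e$ be $1/\kappa$.

For $x\in\{1,2\}^n$ with $j$ twos, put $Z(x)=(-1)^{j-m-1}$, and put $Z=0$ elsewhere. All proper marginals of $Z$ vanish. If $Z(x)<0$, one of the two bases occurs at most $m$ times in $x$. Assigning the other base to every internal vertex, and using $(1-u)^{4m+1}\ge e^{-2L}$, gives
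$$E(x)\ge\frac1\kappa\Big(\frac u\kappa\Big)^m(1-u)^{4m+1}\ge\frac1\kappa\Big(\frac L{5e^2\kappa m}\Big)^m=:\eta.$$
So $E+\eta Z$ is stochastic, and its distance from $E$ is $2^{2m+1}\eta$. □

*Remark.* The functions $p$ and $W$ in the proof of Theorem 3 are sums of $O_m(n^m)$ terms, each bounded by 1 and depending on at most $2m$ taxa. Only that many marginal arrays need to be compared. If they agree to within $\eta$, the bound increases by $O_m(n^m\eta)$.

*Remark.* A subtree prune and regraft move changes a parsimony score by at most one [Bry04]. Suppose $E$ is any mixture of general Markov arrays of length at most $L$, on trees within $h$ such moves of $T$. Then $\ell\le N+h$, so Corollary 5 holds with $L+h$ in place of $L$.

## 5. LONG TREES AND UNDETECTABLE MISFIT

Corollary 5 shows that a large multiple of $L$ taxa is enough when $L\ge1$. We now show that a small multiple is not, whatever the shape of the tree.

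**Theorem 8.** *Let $E$ arise from $\beta$-positive parameters of length at least $L$, or be a mixture of such arrays. Then*
$$\Delta_k(E)\ge1-3\cdot2^{k/2}e^{-\beta L/16}.$$

*Proof.* We first find many independent fair bits in the process. Write $P_e$ as $\beta$ times the matrix with all entries $1/\kappa$, plus $1-\beta$ times a Markov matrix $P'_e$. An active edge is then, with probability $\beta$, a *reset*, which gives its lower end a fresh uniform base. Otherwise it applies a random map $[\kappa]\to[\kappa]$ drawn according to the rows of $P_e'$.

Call an active edge *visible* if a path of inactive edges, possibly empty, descends from its lower end to a leaf. Order the $N$ active edges by descent, to form a forest. In this forest an edge that is not visible has at least two children. Hence at least $N/2$ active edges are visible. The set $V$ of visible resets therefore satisfies
$$\mathbb E\,(3/4)^{|V|}\le\mathbb E\,(1-\beta/4)^{N/2}\le\mathbb E\,(1-\beta/8)^N\le e^{-\beta L/8}.\tag{4}$$

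For $e\in V$, draw the fresh base in two steps. Choose a uniform ordered pair of distinct bases, and select one of them by a fair bit $z_e$. Let $\omega$ record all random choices other than these bits, including the class in the case of a mixture. Given $\omega$, each taxon depends on at most one bit, since it depends only on what happens from the nearest reset above it onward. By visibility, each bit alters at least one taxon.

We now impose random parity checks on the bits. Fix $t\ge1$. Choose independent uniform vectors $g_a(i)\in\mathbb F_2^t$ for all taxa $a$ and bases $i$, and put
$$h(x)=\sum_ag_a(x_a),\qquad A=\{x:h(x)=0\}.$$
The mean of $E(A)$ over $g$ is $2^{-t}$. For fixed $\omega$ we have $h=c_0+\sum_{e\in V}z_ec_e$. The vectors $c_e$, $e\in V$, are independent and uniform, because different bits alter disjoint nonempty sets of taxa.

Call $\omega$ *good* if each nonzero linear functional on $\mathbb F_2^t$ is nonzero on more than $k$ of these vectors. The probability over $g$ that $\omega$ is not good is at most
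$$2^t\,\mathbb P\big(\mathrm{Bin}(|V|,\tfrac12)\le k\big)\le2^{t+k}(3/4)^{|V|}.$$
If $\omega$ is good, the $c_e$ still span $\mathbb F_2^t$ after any $k$ of them are deleted. Conditioning on $h=0$ then leaves any $k$ bits independent and fair.

Define $X$ by drawing $\omega$ and then the bits, conditioned on $h=0$ whenever $\omega$ is good. Then $X\equiv_kE$ for every $g$. Put $\eta=2^{k/2}e^{-\beta L/16}$. By (4) and averaging, some $g$ gives
$$X(A)-E(A)\ge1-2^t\eta^2-2^{-t}.$$
We may assume $\eta<1$. Choosing $t$ with $1/\eta\le2^t<2/\eta$ finishes the proof. □

## 6. RATE VARIATION AND THE CARLEMAN SUM

Let $Q$ be a rate matrix, scaled so that its exit rates $\lambda_i=-Q(i,i)$ are at most 1. Give the edges of a rooted tree lengths $t_e\ge0$. From now on $L=\sum t_e$. Let $R\ge0$ be a random variable of mean 1. The *rates-across-sites array* $E$ is the average over $R$ of the general Markov arrays with root distribution $\mathbf p$ and $M_e=\exp(Rt_eQ)$.

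Theorem 3 bounds $\Delta_{2m}(E)$ by $(261L)^m\,\mathbb ER^m/m!$. For gamma rates and large $L$ this does not tend to zero as $m$ grows, so a different argument is needed.

**Definition.** With $\|R\|_j=(\mathbb ER^j)^{1/j}\in[1,\infty]$, the *Carleman sum* is $\Lambda_k=\sum_{j=1}^k\|R\|_j^{-1/2}$.

The terms of this sum are non-increasing, and the first is 1.

**Theorem 9.** *There is an absolute constant $C$ such that every rates-across-sites array with $L\ge1$ satisfies $\Delta_k(E)\le CL/\Lambda_k$.*

We need a quantitative Denjoy–Carleman lemma due to Bang [Ban53]; see [NSV04, §2]. We include its short proof.

**Lemma 10.** *Let $\mu_0,\dots,\mu_\nu$ be a positive log-convex sequence. Let $\Phi$ be a smooth real function on $\mathbb R$ with $|\Phi^{(i)}|\le\mu_i$ for $i\le\nu$, and $\Phi^{(i)}(0)=0$ for $i<\nu$. If $0\le r<\nu$ is an integer and $e|s|\le\sum_{i=r+1}^\nu\mu_{i-1}/\mu_i$, then $|\Phi(s)|\le e^{-r}\mu_0$.*

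*Proof.* Say that $s$ has *level $j$* if $|\Phi^{(i)}(s)|\le e^{i-j}\mu_i$ for all $i\le j$. The origin has level $\nu$. Suppose $s$ has level $j$ and $e|h|\le\mu_{j-1}/\mu_j$. For $i<j$, Taylor's theorem and log-convexity give
$$|\Phi^{(i)}(s+h)|\le\sum_{l=0}^{j-i}e^{i+l-j}\mu_{i+l}\frac{|h|^l}{l!}\le e^{i-j}\mu_i\sum_{l\ge0}\frac1{l!}.$$
So $s+h$ has level $j-1$. Apply this for $j=\nu,\dots,r+1$. □

The main step again holds for an arbitrary array.

**Proposition 11.** *Let $E$ be stochastic and let $J\ge1$ be an integer. Put $U=1+D/J$ and $b_j=E[U^j]^{-1/(2j)}$. If $b_1+\dots+b_m\ge700J$, then*
$$\Delta_{2m}(E)\le e^{-J}+33\,E[D]/J.$$

*Proof.* Since $b_j\le1$, we have $m>J$. Let $Z=X-E$, where $X\equiv_{2m}E$ is stochastic, and let $|f|\le1$. Put $p=\sum_{|S|<J}f_S$. By Lemma 2, $\deg p\le J$, and $p=f$ where $D<J$. Also
$$|p|\le2^J\tbinom{D+J}{J}\le(6U)^J.$$

*Step 1: damping $p$ where $D$ is large.* Put $y=\sqrt{D/J}$ and
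$$v=\operatorname{sinc}^2(7y),\qquad w=\sum_{i=J}^{2J}\binom{2J}iv^i(1-v)^{2J-i}.$$
Thus $w$ is a binomial tail probability. Markov's inequality gives $1-w\le2(1-v)\le33y^2$, and a union bound gives $w\le(4v)^J\le(12y^2)^{-J}$.

If $D<J$, then $|f-wp|\le1-w$. If $D\ge J$, then $U\le2y^2$, so $|wp|\le1$. In both cases $|f-wp|\le33D/J$. Since $X[D]=E[D]$,
$$|Z[f-wp]|\le66\,E[D]/J.\tag{5}$$

As a function of $y$, $v$ is the cosine transform of a symmetric probability measure on $[-14,14]$. Hence $w$ is the cosine transform of a signed measure on $[-28J,28J]$ whose absolute mass is at most $\sum_i\binom{2J}i2^{2J-i}\le9^J$. Consequently
$$|Z[wp]|\le9^J\max_{|s|\le28J}|\Phi(s)|,\qquad\text{where }\Phi(s)=Z[p\cos(sy)].\tag{6}$$

*Step 2: bounding $\Phi$.* Let $\nu=2(m-J)$. The odd derivatives of $\Phi$ vanish at 0. The even ones of order $i\le\nu$ do too, since $p\,y^i$ has degree at most $J+i\le2m$. Moreover
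$$|\Phi^{(i)}|\le\mu_i:=6^J(X+E)[U^{J+i/2}].$$
This sequence is log-convex by Cauchy–Schwarz. Because $X[U^j]=E[U^j]$ for $j\le m$, we have $\mu_{2j}=2\cdot6^Jb_{J+j}^{-2(J+j)}$ for $0\le j\le m-J$.

Put $a_i=\mu_{i-1}/\mu_i$. Carleman's inequality states that $\sum_i(a_1\cdots a_i)^{1/i}\le e\sum_ia_i$. Keeping only the even $i$ on its left side gives
$$e\sum_{i=1}^\nu a_i\ge\sum_{j=1}^{m-J}(\mu_0/\mu_{2j})^{1/(2j)}\ge\sum_{j=1}^{m-J}b_{J+j}^{\,1+J/j}.$$
For $0<b\le1$ we have $b^{1+J/j}\ge(b-e^{-j/J})/e$, as one sees by considering whether $b\ge e^{-j/J}$. Both $\sum_{j\ge1}e^{-j/J}$ and $b_1+\dots+b_J$ are at most $J$. Therefore
$$\sum_{i=1}^\nu a_i\ge698J/e^2>94J.$$

Let $u=b_J^{-2}\ge1$ and $r=\lceil J(5+\log u)\rceil$. Jensen's inequality for $(X+E)/2$ gives $a_1\le u^{-1/2}$. The $a_i$ are non-increasing, so
$$\sum_{i\le r}a_i\le J(6+\log u)u^{-1/2}\le6J.$$
Thus $r<\nu$ and $\sum_{r<i\le\nu}a_i>88J>28eJ$. As $\mu_0=2(6u)^J$, Lemma 10 gives $|\Phi(s)|\le2(6e^{-5})^J$ for $|s|\le28J$.

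By (6) and $54<e^4$, we get $|Z[wp]|\le2e^{-J}$. Adding (5) and dividing by 2 proves the proposition. □

*Proof of Theorem 9.* Since the exit rates are at most 1, the process can be coupled so that the number of substitutions is at most a variable $N$ that is Poisson with random mean $LR$. By Lemma 1, $D\le2N$.

A Poisson variable of fixed mean $\lambda$ satisfies $\mathbb EN^j=\lambda\,\mathbb E(N+1)^{j-1}$, so by induction its $j$th moment is at most $(\lambda+j)^j$. Hence in our case $\|N\|_j\le L\|R\|_j+j$. For $J\ge L$ it follows that $E[U^j]^{1/j}\le5\max(\|R\|_j,\,j/J)$. With $s_j=\|R\|_j^{-1/2}$, this says
$$\sqrt5\,b_j\ge\min\big(s_j,\sqrt{J/j}\big).$$

Let $m=\lfloor k/2\rfloor$. Let $j_0$ be the last $j\le m$ with $s_j\ge\sqrt{J/j}$, or 0 if there is none. The minima for $j\le j_0$ sum to at least $\sqrt{Jj_0}$, and the others to at least $\Lambda_m-j_0$. Considering whether $j_0\ge\Lambda_m/2$, we find
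$$\sqrt5\sum_{j\le m}b_j\ge\min\big(\sqrt{J\Lambda_m/2},\ \Lambda_m/2\big).$$
So Proposition 11 applies if $J\geq L$ and $\Lambda_m\ge C_0J$, where $C_0=10\cdot700^2$.

We may assume $\Lambda_k\ge6C_0L$, since otherwise the claim is trivial. Then $k\ge2$ and $\Lambda_k\le3\Lambda_m$. Take $J=\lfloor\Lambda_k/(3C_0)\rfloor$, so that $J\ge\Lambda_k/(6C_0)\ge L$. We obtain
$$\Delta_k(E)\le e^{-J}+66L/J\le402\,C_0L/\Lambda_k.\qquad\square$$

## 7. RATE VARIATION AND UNDETECTABLE MISFIT

We now show that the Carleman sum is the right quantity. The *diameter* of a tree is the greatest length of a path in it. Densely sampled trees can have small diameter: a balanced tree of length $L$ with equal edges has diameter $O(L\log n/n)$.

**Definition.** The rate $R$ is *regular* if all its moments are finite, it has a continuous positive density $\rho$ on $(0,\infty)$, and $-\log\rho(e^t)$ is convex for all large $t$.

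Gamma, Weibull and log-normal rates are regular.

**Theorem 12.** *Fix $R$, a root distribution, and a rate matrix whose exit rates are all positive.*

(i) *Suppose $R$ is regular. For every $\epsilon>0$ there is a $C$ such that, whenever $L\ge C\Lambda_k$, we have $\Delta_k(E)\ge1-\epsilon$ on all trees of length $L$ and sufficiently small diameter.*

(ii) *Suppose $R$ has finite moments, and shares them all with a non-negative variable of a different law. For every $L>0$ there is a $c>0$ such that, for every $k$, we have $\Delta_k(E)\ge c$ on all trees of length $L$ and sufficiently small diameter.*

*In both parts the bound on the diameter may depend on $k$ and $L$.*

The hypothesis of (ii) holds for log-normal rates [Hey63].

We first reduce the theorem to a problem in one variable. Let $N_i$ be Poisson with random mean $\lambda_iLR$. For $B\subseteq\mathbb N$, let $\gamma_i(B)$ be the infimum of $\mathbb E\,q(N_i)$ over real polynomials $q$ of degree at most $k$ with $q\ge\mathbf 1_B$ on $\mathbb N$.

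**Proposition 13.** *Fix $k$, $L$ and $B$, and suppose all $\lambda_i>0$. Along any sequence of trees of length $L$ whose diameters $\delta$ tend to 0,*
$$\liminf\Delta_k(E)\ge\sum_i\mathbf p(i)\big(\gamma_i(B)-\mathbb P(N_i\in B)\big).$$

*Proof.* Given $R$, place independent Poisson processes of *arrows* $i\to j$ on the metric tree, with intensities $RQ(i,j)$ for $i\ne j$. A lineage in state $i$ switches to $j$ when it meets such an arrow. This constructs the process.

Fix a root base $i$ with $\mathbf p(i)>0$. The number of arrows out of $i$ is distributed as $N_i$. Given this number and $R$, these arrows $\xi_1,\xi_2,\dots$ are independent, with uniform positions and with a law that does not involve $R$.

Call a point *low* if the part of the tree below it has length at most $\sqrt\delta$. By Fubini's theorem, the mean length below a uniform point equals the mean distance from a uniform point to the root, which is at most $\delta$. So a uniform point is low with probability at least $1-\sqrt\delta$.

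Say that two points *conflict* if one is below the other or both lie on the path of one gap. A low point conflicts with a set of length at most $\sqrt\delta+3\delta$. A set of arrows is *clean* if all are low and no two conflict. For fixed $0\le j\le N$, these estimates give
$$\mathbb P(\xi_1,\dots,\xi_N\text{ clean}\mid\xi_1,\dots,\xi_j)\to1,\quad\text{uniformly over clean }\xi_1,\dots,\xi_j.\tag{7}$$

For a clean set $F$, let $x(F)$ be the pattern that has the target base of each arrow at the taxa below it, and $i$ elsewhere. These sets of taxa are disjoint arcs with distinct bounding gaps, so $D(x(F))=2|F|$.

Suppose the arrows out of $i$ form the clean set $F$. Then the observed pattern is $x(F)$ provided no other arrow lies below $F$. Given $R$ and $F$, this has probability at least $\exp(-\kappa R|F|\sqrt\delta)$. In particular, the set $A=\{x:D(x)/2\in B\}$ satisfies
$$E(A)\to\sum_i\mathbf p(i)\,\mathbb P(N_i\in B).$$

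For each tree choose $p$ attaining the minimum in (1). Then $p\ge\mathbf 1_A$, $E[p]\le1$, and $\Delta_k(E)\ge E[p]-E(A)$. Put
$$\varphi_i(N)=\mathbb E\big[p(x(\xi_1,\dots,\xi_N))\,;\ \xi_1,\dots,\xi_N\text{ clean}\big].$$
Since $p\ge0$,
$$E[p]\ge\sum_i\mathbf p(i)\sum_{N\ge0}\mathbb E\big[e^{-\kappa RN\sqrt\delta};\,N_i=N\big]\,\varphi_i(N).$$
Each expectation on the right tends to $\mathbb P(N_i=N)>0$. So each $\varphi_i(N)$ stays bounded along the sequence.

Pass to a subsequence on which $\Delta_k(E)$ tends to its lower limit and each $\varphi_i(N)$ tends to a limit $q_i(N)$. Then $q_i\ge\mathbf 1_B$ by (7). Fatou's lemma gives $\liminf E[p]\ge\sum_i\mathbf p(i)\,\mathbb E\,q_i(N_i)$.

It remains to show that $q_i$ is a polynomial of degree at most $k$. If $F$ is clean and $|F|=N>k$, then for any $k$ taxa some arrow of $F$ lies above none of them. As $\deg p\le k$, it follows that
$$\sum_{F'\subseteq F}(-1)^{|F'|}p(x(F'))=0.$$
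Take expectations on the event that $\xi_1,\dots,\xi_N$ is clean. By (7) and $p\ge0$, a term with $|F'|=j$ contributes $(-1)^j(1-o(1))\varphi_i(j)$. Hence $\sum_j(-1)^j\binom Njq_i(j)=0$ for every $N>k$. Newton's interpolation formula now gives the claim. □

In the next two lemmas $R$ is regular, and limits are taken along a sequence of pairs $(L,k)$ with $\Lambda_k=o(L)$. In particular $L\to\infty$. The variable $N$ is Poisson with random mean $LR$, and $x$ now denotes a number.

Put $\pi(x)=\mathbb P(N=x)$. If $Y_x$ is a gamma variable of shape $x+1$ and scale 1, then
$$\pi(x)=L^{-1}\,\mathbb E\,\rho(Y_x/L).\tag{8}$$
Chebyshev's inequality shows that, uniformly for $x/L$ in a compact subset of $(0,\infty)$,
$$\pi(x)\ge(1-o(1))\,\rho(x/L)/L.\tag{9}$$
For $x\le aL$ we also have $\pi(x)\ge\mathbb P(a\le R\le2a)\,e^{-2aL}$. Since $a>0$ is arbitrary, these bounds give
$$\max_{x\le bL}1/\pi(x)=e^{o(L)}\quad\text{for each fixed }b.\tag{10}$$

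The degree $k$ may be far larger than $L$. Nevertheless, the polynomials that concern us grow slowly on the scale of $L$.

**Lemma 14.** *Let $q$ be real polynomials of degree at most $k$, non-negative on $\mathbb N$, with $\mathbb E\,q(N)\le1$. For each fixed $c\ge1$, we have $|q(z)|\le e^{o(L)}$ uniformly on the complex disc $|z|\le cL$.*

*Proof. Step 1: relating the density to the moments.* Let $V(t)=-\log\rho(e^t)$. Its right derivative $V'$ tends to infinity, because all moments are finite. Choose $r_0\ge22c$ so that $V$ is convex and $V'\ge1$ on $[\log r_0,\infty)$. For $j\ge1$ let $r_j$ be the least $r\ge r_0$ with $V'(\log r)\ge j$.

For $r\ge r_0$ we have $V'(\log r)\le\#\{j\ge0:r_j\le r\}$. Integrating gives
$$\rho(r)\ge\rho(r_0)\prod_{j\ge0}\min(1,r_j/r).\tag{11}$$
For $r\ge r_{j+2}$ we have $\rho(r)\le\rho(r_{j+2})(r_{j+2}/r)^{j+2}$. Also $r\rho(r)$ is non-increasing beyond $r_0$. Hence $\mathbb ER^j\le(1+r_0\rho(r_0))\,r_{j+2}^j$, and so
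$$\sigma:=\sum_{j=0}^kr_j^{-1/2}=O(\Lambda_k)=o(L).$$

Put $x_*=Lr_k/2$ and $\Omega(x)=\prod_{j=0}^k\min(1,Lr_j/(2x))$, with $\Omega(0)=1$. For large $L$ we have $k\le\sigma\sqrt{r_k}\le x_*$.

For $x\ge7$, the variable $Y_x$ lies in $[x/2,2x]$ with probability at least $1/2$. So (8) and (11) give
$$\pi(x)\ge\frac{\rho(2x/L)}{2L}\ge\frac{\rho(r_0)\,\Omega(x)}{2L}\qquad\text{for }2r_0L\le x\le x_*.$$
Combine this with (10) and $q\le1/\pi$. We obtain a number $h=e^{o(L)}$ such that
$$0\le q(x)\,\Omega(x)\le h\qquad\text{for all integers }0\le x\le x_*.\tag{12}$$

*Step 2: an entire weight.* We use a product of sinc functions, as in the classical construction of non-quasianalytic functions [Hör83, §1.3]. Put
$$w(z)=\prod_{j=0}^k\operatorname{sinc}^2(a_j\sqrt z),\qquad a_j^2=\frac{22}{Lr_j},\qquad\Psi=qw.$$
These functions are entire. On $[0,\infty)$ we have $0\le w\le\Omega$, and for $x\ge x_*$ we have $w(x)\le\Omega(x_*)\,(x_*/(11x))^{k+1}$.

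Let $s=\lfloor x_*/k\rfloor\ge x_*/(2k)$. Lagrange interpolation at $0,s,\dots,ks$, together with (12), gives for $x\ge x_*$
$$|q(x)|\le\frac{(2x/s)^k}{k!}\cdot\frac h{\Omega(x_*)}\le\Big(\frac{11x}{x_*}\Big)^k\frac h{\Omega(x_*)}.$$
Thus $|\Psi|\le h$ on $\mathbb N$ and on $[x_*,\infty)$. In particular, $h_1=\sup_{x\ge0}|\Psi(x)|$ is finite.

*Step 3: from the integers to the disc.* The entire function $\Psi(y^2)$ is bounded by $h_1$ for real $y$. It has exponential type at most $\tau=2\sum a_j=O(\sigma/\sqrt L)=o(\sqrt L)$. Any such function is bounded by $h_1e^{\tau|\operatorname{Im}y|}$ [Boa54, Theorem 6.2.4]. Since $|\operatorname{Im}\sqrt z|^2=(|z|-\operatorname{Re}z)/2\le|z-x|$ for every $x\ge0$, we get
$$|\Psi(z)|\le h_1e^{\tau\sqrt{|z-x|}}\qquad(x\ge0).\tag{13}$$

Let $d=\lceil9\tau^2\rceil=o(L)$. Cauchy's estimate on circles of radius $9d$ gives $|\Psi^{(d)}|\le(e/9)^dh_1\le h_1/2$ on $[0,\infty)$.

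For real $x\ge0$, interpolate $\Psi$ at the $d$ consecutive integers starting from $\lfloor x\rfloor$. In Newton's formula the coefficients $\binom{x-\lfloor x\rfloor}{j}$ have modulus at most 1. So the interpolant at $x$ has modulus at most $2^dh$, and the remainder has modulus at most $h_1/2$. Therefore $h_1\le2^{d+1}h=e^{o(L)}$. By (13) with $x=0$, we have $|\Psi|\le e^{o(L)}$ on the disc $|z|\le cL$.

On that disc $a_j^2|z|\le22c/r_j\le1$. Since $|\operatorname{sinc}\zeta|^2\ge e^{-|\zeta|^2}$ for $|\zeta|\le1$, it follows that $|w(z)|\ge e^{-22c\sigma}=e^{-o(L)}$. Dividing $\Psi$ by $w$ completes the proof. □

Slow growth prevents a polynomial from singling out a residue class.

**Lemma 15.** *Fix an integer $M\ge2$. Let $q$ be real polynomials of degree at most $k$ with $q\ge\mathbf 1_{M\mathbb N}$ on $\mathbb N$. Then $\liminf\mathbb E\,q(N)\ge1$.*

*Proof.* We may assume $\mathbb E\,q(N)\le1$. Fix $0<a<b$ and $0<\theta<1/M$, and put $d=\lfloor\theta L\rfloor$. Let $Y$ be a sum of $d$ independent variables, each uniform on $\{0,\dots,M-1\}$. Its generating function vanishes to order $d$ at each $M$th root of unity other than 1. So for every integer $x$ and every polynomial $P$ of degree less than $d$,
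$$\mathbb E\,P(x+Y)=M\,\mathbb E\big[P(x+Y);\ M\text{ divides }x+Y\big].\tag{14}$$

For an integer $x\in[aL,bL]$, let $P$ consist of the first $d$ terms of the Taylor expansion of $q$ at $x$. Apply Lemma 14 with $c=b+1$, and Cauchy's estimate with radius $L$. On $[x,x+Md]$ this gives
$$|q-P|\le e^{o(L)}\sum_{j\ge d}(M\theta)^j=o(1).$$
The event in (14) has probability $1/M$, and $q(x+Y)\ge1$ on it. Hence $\mathbb E\,q(x+Y)\ge1-o(1)$, uniformly in $x$.

Let $\pi_-(x)$ be the minimum of $\pi$ over the integers in $[x,x+Md]$. For each $x'$ we have $\sum_x\pi_-(x)\,\mathbb P(x+Y=x')\le\pi(x')$. As $q\ge0$ on $\mathbb N$,
$$\mathbb E\,q(N)\ge\sum_{aL\le x\le bL}\pi_-(x)\,\mathbb E\,q(x+Y).$$
By (9), the lower limit of the right side is at least $\int_a^b\min_{[r,r+M\theta]}\rho\;dr$. Let $\theta\to0$, and then let $a\to0$ and $b\to\infty$. □

*Proof of Theorem 12.* (i) Take $M>3/\epsilon$ and $B=M\mathbb N$. If $\zeta\ne1$ is an $M$th root of unity, then $\mathbb E\,\zeta^{N_i}=\mathbb E\,e^{\lambda_iLR(\zeta-1)}\to0$ as $L\to\infty$. So $\mathbb P(N_i\in B)\to1/M$.

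Apply Lemma 15 with $\lambda_iL$ in place of $L$, and recall that $\Lambda_k\ge1$. There is then a $C$ such that $L\ge C\Lambda_k$ implies $\gamma_i(B)\ge1-\epsilon/3$ and $\mathbb P(N_i\in B)\le\epsilon/3$ for all $i$. Proposition 13 gives the result.

(ii) Let $R'$ be the other variable, and define $N_i'$ from it. Then $N_i$ and $N'_i$ have the same moments, so $\gamma_i(B)\ge\mathbb P(N_i'\in B)$ for every $k$ and $B$.

Let $I$ be an independent base with law $\mathbf p$. For real $s>0$ we have $\mathbb E(\lambda_IR)^s=\mathbb E\lambda_I^s\cdot\mathbb ER^s$, and the first factor is positive. By uniqueness of Mellin transforms, $\lambda_IR$ and $\lambda_IR'$ have different laws. By uniqueness of Laplace transforms, so do $N_I$ and $N_I'$. Choose $B$ so that $2c:=\mathbb P(N'_I\in B)-\mathbb P(N_I\in B)$ is positive, and apply Proposition 13. □

**Corollary 16.** *Fix $0<\epsilon<1$, a root distribution, a rate matrix with positive off-diagonal entries, and a rate distribution from the table below. Let $k(L)$ be the least $k$ such that $\Delta_k(E)\le\epsilon$ on all trees of length $L$, with any number of taxa. For large $L$:*

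| Rates across sites | $k(L)$ |
|---|---|
| constant, or finitely many positive values | $\Theta(L)$ |
| gamma | $\Theta(L^2)$ |
| Weibull of shape $s>1/2$ | $\Theta(L^{2s/(2s-1)})$ |
| Weibull of shape $1/2$ | $e^{\Theta(L)}$ |
| log-normal | $\infty$ |

*Proof.* In the first four rows $\|R\|_j$ has order $1$, $j$, $j^{1/s}$ and $j^2$. So $\Lambda_k$ has order $k$, $\sqrt k$, $k^{1-1/(2s)}$ and $\log k$. In the last row $\|R\|_j$ grows exponentially and $\Lambda_k$ is bounded. Theorem 9 gives the upper bounds. The first lower bound follows from Theorem 8, applied to a tree with all $t_e\le1$. The others follow from Theorem 12(i). □

## 8. GEOMETRIC VIEWPOINT

Let $V_k^n$ be the space of real arrays whose $k$-tet marginals all vanish. The distributions that a $k$-tet method cannot tell from $E$ form a polytope, the intersection of $E+V_k^n$ with the probability simplex. Its diameter in total variation lies between $\Delta_k(E)$ and $2\Delta_k(E)$.

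For positive $E$, Proposition 11 of [AR04] shows that this polytope has dimension $\kappa^n-\sum_{j\le k}\binom nj(\kappa-1)^j$. That number is the same for every model. The diameter depends strongly on the model.

The proof of Theorem 3 explains why the diameter can be small. The function $W$ is non-negative and has degree at most $2m$. The equation $X[W]=0$ therefore cuts out a face of the polytope of all possible $2m$-tet marginals. A distribution whose marginals lie on this face is determined by them, and every distribution supported on patterns of parsimony score less than $m$ is of this kind. The marginals of a Markov model on a short tree lie near the face, and the theorem bounds the nearby fibers uniformly in $n$.

These conclusions rest on the inequalities defining the simplex. They have no counterpart for complex arrays, where every nontrivial fiber is unbounded. This is why the vanishing of $k$-tet invariants, taken alone, cannot reveal them.
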